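\documentclass[a4paper]{article}

\usepackage{times}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage[T1]{fontenc}

\newcommand{\PTIME}{\mathsf{PTIME}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\EXPSPACE}{\mathsf{EXPSPACE}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{The complexity of discount sum games\\ with non-singleton interval objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an interval discount sum game, Eve tries to force the discounted sum of the weights along a play into a given finite union of intervals. We determine the complexity of these games when no interval or gap is a single point and the discount factor is part of the input. Deciding the winner is $\EXPSPACE$-complete if all numbers are written in binary, and $\PSPACE$-complete if all are written in unary. Both lower bounds hold for a single interval. They strengthen the $\PSPACE$-hardness that Hunter and Raskin proved for binary weights. They also correct the $\PSPACE$ (binary) and $\PTIME$ (unary) upper bounds stated by those authors, whose analysis is valid for a fixed discount factor. In the worst case each player needs doubly exponential memory in the binary setting and exponential memory in the unary setting, and these amounts suffice.
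\end{abstract}

\section{Introduction}

The discounted sum is a standard payoff function for games played by two players, Eve and Adam, on a weighted graph. If Eve only has to keep the payoff above a threshold, then neither player needs memory~\cite{ZP96}. Hunter and Raskin~\cite{HR14} asked what happens when the payoff must instead lie in a finite union of intervals, and studied this question for four payoff functions. For the discounted sum they distinguished two cases. Objectives in which some interval or gap is a single point include the target discounted-sum problem~\cite{BHO15}, and are not considered here. The remaining, \emph{non-singleton}, objectives are decidable.

The numeric inputs in~\cite{HR14} are the weights, the interval bounds and the discount factor $\lambda$. Non-singleton games are stated there to be $\PSPACE$-complete when these are given in binary, and to be in $\PTIME$ when they are given in unary (Theorems 6--8 of the arXiv version). The algorithm unfolds the game for $N$ steps, where $N$ is taken to be polynomial in the first case and logarithmic in the second. This is correct for each fixed $\lambda$. However, $N$ contains a factor of order $1/(1-\lambda)$, which can be exponential in binary and linear in unary.

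In this paper we show that the cost of this factor is inherent in the problem. As far as we know, the best previous lower bound for non-singleton games was $\PSPACE$-hardness with binary weights.

\begin{table}[h]
\begin{center}
\small
\begin{tabular}{|l|c|c|}
\hline
 & Binary & Unary\\
\hline\hline
Winner, $\lambda$ fixed~\cite{HR14} & $\PSPACE$-c & $\PTIME$\\
\hline\hline
Winner (Corollary~\ref{cor:main}) & $\EXPSPACE$-c & $\PSPACE$-c\\
\hline
Winner up to a given tolerance (Theorem~\ref{thm:gap}) & $\EXP$-c & $\PTIME$\\
\hline
Worst-case memory (Theorem~\ref{thm:memory}) & Doubly exponential & Exponential\\
\hline
\end{tabular}
\caption{Non-singleton interval discount sum games. In the last three rows $\lambda$ is part of the input.}\label{tab:summary}
\end{center}
\end{table}

Our results are collected in Table~\ref{tab:summary}. The upper bounds hold for any number of intervals, and the lower bounds need only one.
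\begin{itemize}
\item With binary encoding, deciding the winner is $\EXPSPACE$-complete. By the space hierarchy theorem the problem is therefore not in $\PSPACE$.
\item With unary encoding it is $\PSPACE$-complete. Hardness holds for the interval $[-1,1]$ and for graphs whose only cycle is a loop on a sink. So the polynomial bound of~\cite{HR14} fails for variable $\lambda$ unless $\PTIME=\PSPACE$.
\item If the payoff may miss the objective by a tolerance given in the input, the resulting promise problem is $\EXP$-complete in binary and in $\PTIME$ in unary.
\item Finite memory is known to suffice~\cite{HR14}. For each player, the worst-case number of memory states is doubly exponential in binary and exponential in unary.
\end{itemize}
We do not settle the mixed case of unary weights with a binary discount factor.

The closest $\EXPSPACE$-hardness result concerns undiscounted games with one binary counter. It is due to Hunter~\cite{Hun15}, with a direct proof by Jan\v{c}ar, Osi\v{c}ka and Sawa~\cite{JOS20}, and it uses plays of doubly exponential length. Such plays are of no help here, because a non-singleton game turns into a threshold game after exponentially many steps. We instead store exponentially many bits in the low-order digits of the payoff, and use the two ends of the interval to test them. The difficulty is to write these digits with a graph of polynomial size. For this we use the products $\prod_i(1-z^{r_i})$ with small coefficients found by Belov and Konyagin~\cite{BK96}, together with the countdown games of Jurdzi\'nski, Sproston and Laroussinie~\cite{JSL08}. Recent work on interval objectives in Markov decision processes~\cite{BGRRV26} concerns discount factors $1/d$ with $d$ an integer, whereas our lower bounds use discount factors close to $1$.

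\paragraph{Structure of the paper} Definitions are in Section~\ref{sec:prelim}. Sections~\ref{sec:unary} and~\ref{sec:binary} prove the lower bounds for the two encodings. Section~\ref{sec:upper} gives the upper bounds and Section~\ref{sec:memory} deals with memory.

\section{Preliminaries}\label{sec:prelim}

A game graph $G=(V,V_\exists,E,w,q_0)$ is a finite directed graph with integer edge weights $w$ and an initial vertex $q_0$, in which every vertex has a successor. Eve chooses the successor at vertices of $V_\exists$, and Adam chooses it elsewhere. We let $W\geq1$ bound the absolute values of the weights. A play is an infinite path from $q_0$. Strategies may depend on the whole history. The memory of a strategy is the least number of states of a finite machine that reads the play and outputs the strategy's choices. A strategy with memory $1$ is positional.

\subsection{Interval discount sum games}
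For rational $\lambda\in(0,1)$, the payoff of a play $v_0v_1\cdots$ is $\sum_{i\geq0}\lambda^i w(v_i,v_{i+1})$. An \emph{interval discount sum game} is a triple $(G,I,\lambda)$, where $I$ is a finite union of intervals with rational or infinite endpoints. Eve wins the plays with payoff in $I$, and Adam wins the others. The game is \emph{non-singleton} if neither $I$ nor $\mathbb{R}\setminus I$ has an isolated point. In the \emph{binary} (\emph{unary}) encoding, the weights and the numerators and denominators of $\lambda$ and of the endpoints are all written in binary (unary). Hardness always refers to polynomial time many-one reductions.

We use the positional determinacy of ordinary discount sum games~\cite{ZP96}: there are values $\mathrm{val}(v)$, and positional strategies for a maximizing and a minimizing player, which from every vertex $v$ ensure a payoff of at least and at most $\mathrm{val}(v)$ respectively.

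\subsection{Subset sum games}
Like the lower bound in~\cite{HR14}, ours start from \emph{subset sum games}. Such a game is given by natural numbers $t$ and $a_{i,b}$ in binary, for $1\leq i\leq m$ and $b\in\{0,1\}$. In round $i$ a bit $b_i$ is picked, by Adam for odd $i$ and by Eve for even $i$. Eve wins if
\[ \Delta=\sum_{i=1}^m a_{i,b_i}-t \]
is zero. Deciding the winner is $\PSPACE$-complete~\cite{FJ13}.

Call the game \emph{normal} if $m\geq2$ is even and both $t$ and $\sum_i\max_b a_{i,b}$ are less than $2^m$. Appending polynomially many pairs $(0,0)$ makes any game normal. The \emph{extension} of a normal game has one more round, in which Adam picks a bit $b_{m+1}$, and Eve wins it if $(-1)^{b_{m+1}}\Delta\leq0$. A game and its extension have the same winner.

The extension can be decided by a wide interval, and only needs approximate sums. Given $J\geq1$, put
\begin{equation}\label{eq:y}
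y_{i,b}=2^{-m}a_{i,b}\quad(i\leq m),\qquad y_{m+1,b}=(-1)^b\,(J-2^{-m-1})-2^{-m}t.
\end{equation}

\begin{lemma}\label{lem:test}
Let $b_1,\dots,b_{m+1}$ be a play of the extension of a normal game, and suppose that $|X-\sum_{i=1}^{m+1}y_{i,b_i}|\leq(m+1)2^{-3m}$. Then Eve wins this play if and only if $X\in[-J,J]$.
\end{lemma}
\begin{proof}
Let $s=(-1)^{b_{m+1}}$. Then $sX=J+2^{-m}(s\Delta-\frac12+\xi)$ with $|\xi|\leq(m+1)4^{-m}\leq\frac14$. If $s\Delta\geq1$ then $sX>J$. If $s\Delta\leq0$ then $J-1<sX<J$, because $|\Delta|\leq2^m-1$.
\end{proof}

\section{Lower bound: unary encoding}\label{sec:unary}

The reduction in~\cite{HR14} puts each number of the subset sum game on one edge. We spread it along a path of small weights, by expanding it in a rational base from the last digit to the first (cf.~\cite{AFS08}). The \emph{height} of a polynomial is the largest absolute value of a coefficient.

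\begin{lemma}\label{lem:base}
Let $k\geq2$ and $D\geq1$ be integers, $\lambda=1-1/k$ and $y\in\mathbb{Q}$. There is an integer polynomial $Q$, of degree less than $D$ and height at most $|y|+kD$, with $|Q(\lambda)-y|\leq k^{-(D-1)}$. It is computable in time polynomial in $k$, $D$ and the binary size of $y$.
\end{lemma}
\begin{proof}
Round $y$ down to a number $x_{D-1}\in k^{-(D-1)}\mathbb{Z}$. Suppose $x_j\in k^{-j}\mathbb{Z}$ with $j\geq1$. As $k-1$ is invertible modulo $k$, there is $d_j\in\{0,\dots,k-1\}$ with $d_j(k-1)^j\equiv k^jx_j\pmod k$. Then $x_{j-1}=x_j-d_j\lambda^j$ lies in $k^{-(j-1)}\mathbb{Z}$. We end with an integer $d_0=x_0$ satisfying $|d_0|\leq|y|+1+(k-1)(D-1)$. Take $Q(z)=\sum_jd_jz^j$, so that $Q(\lambda)=x_{D-1}$.
\end{proof}

\begin{theorem}\label{thm:unary}
Deciding the winner of a unary encoded interval discount sum game is $\PSPACE$-hard, even if $I=[-1,1]$ and the only cycle is a loop of weight $0$ on a sink.
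\end{theorem}
\begin{proof}
Take a normal subset sum game with $m$ rounds. Let $J=1$, $D=3m+1$, $k=2(m+1)D$ and $\lambda=1-1/k$. For $i\leq m+1$ we have $|y_{i,b}|\leq2$, and $\lambda^{(i-1)D}\geq\frac12$ by Bernoulli's inequality. Apply Lemma~\ref{lem:base} to $\lambda^{-(i-1)D}y_{i,b}$ to obtain a polynomial $Q_{i,b}$ of height at most $4+kD=O(m^3)$.

The graph has vertices $v_1,\dots,v_{m+2}$, where $v_1$ is initial and $v_i$ belongs to Eve when $i$ is even. For $i\leq m+1$ and $b\in\{0,1\}$, add a path of $D$ edges from $v_i$ to $v_{i+1}$ through new vertices. Its weights are the coefficients of $z^0,\dots,z^{D-1}$ in $Q_{i,b}$. Put a loop of weight $0$ on $v_{m+2}$. This game can be written in unary in polynomial time.

The play given by $b_1,\dots,b_{m+1}$ has payoff $\sum_i\lambda^{(i-1)D}Q_{i,b_i}(\lambda)$. The $i$-th term is within $k^{-3m}\leq2^{-3m}$ of $y_{i,b_i}$. By Lemma~\ref{lem:test}, the two games have the same winner.
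\end{proof}

\section{Lower bound: binary encoding}\label{sec:binary}

This section proves the following result.

\begin{theorem}\label{thm:binary}
Deciding the winner of a binary encoded interval discount sum game is $\EXPSPACE$-hard, even if $I=[-J,J]$ for a positive integer $J$.
\end{theorem}

We simulate an exponentially large subset sum game on a graph of polynomial size. Eve spells out the weights of the long paths bit by bit, and Adam may challenge any bit that she produces.

Lemma~\ref{lem:base} cannot supply these weights. If writing one digit takes $h$ steps, the base becomes $\mu=\lambda^h$. When $\lambda$ is exponentially close to $1$, the denominator of $\mu$ is far larger than the number of paths of length $h$. We therefore need expansions whose digits are bounded independently of the denominator of the base, and which can be computed in exponential time.

\subsection{Expansions with small digits}

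Belov and Konyagin~\cite{BK96} showed that there are products of $R$ factors $1-z^{r_i}$ that are bounded by $\exp(O(\log^4R))$ on the unit circle. We need this for all initial subproducts at once, with small exponents and with an algorithm, so we give a proof. The bound and the use of non-negative cosine polynomials with non-increasing integer coefficients follow their work. The passage from cosine polynomials to products goes back to Atkinson~\cite{Atk61} and Odlyzko~\cite{Odl82}.

For an integer $S\geq1$, write $R=2^S-1$ and $H=2^{2^{13}S^4}$.

\begin{lemma}\label{lem:products}
There are integers $r_1,\dots,r_R\in[1,R]$, computable in time $2^{O(S^4)}$, such that $P_j(z)=\prod_{i=1}^j(1-z^{r_i})$ has height at most $H$ for all $0\leq j\leq R$.
\end{lemma}
\begin{proof}
Let $g=2^{12}S^2$, and say that an index $i$ has \emph{level} $s$ if $sg<i\leq(s+1)g$. Choose $n_1,\dots,n_{gS}$ independently, with $n_i$ uniform in $\{0,\dots,2^s-1\}$ when $i$ has level $s$. Set $n_{gS+1}=R$. Let
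\[ F_u(\theta)=\sum_{i=1}^u\sin\big((n_i+\tfrac12)\theta\big). \]
We claim that with positive probability
\begin{equation}\label{eq:positive}
F_u(\theta)\geq1\qquad\text{whenever } u\leq gS \text{ and } \pi/2^{\lfloor u/g\rfloor}<\theta\leq\pi.
\end{equation}
Fix such $u$ and $\theta$. A term of level $s$ has expectation
\[ 2^{-s}\sum_{n=0}^{2^s-1}\sin\big((n+\tfrac12)\theta\big)=\frac{\sin^2(2^s\theta/2)}{2^s\sin(\theta/2)}\geq0. \]
There is a level $s<\lfloor u/g\rfloor$ with $\pi/2<2^s\theta\leq\pi$. All $g$ terms of this level occur in $F_u$, and each has expectation at least $1/\pi$. So $F_u(\theta)$ has expectation at least $g/4$. By Hoeffding's inequality, a sum of $u$ independent variables in $[-1,1]$ falls at least $a>0$ below its mean with probability at most $\exp(-a^2/(2u))$. Hence
\[ \Pr[F_u(\theta)\leq g/8]\leq\exp(-g^2/(128u))\leq\exp(-32S). \]
We have $|F_u'|\leq gS2^S$. For each $u$, choose at most $4gS2^S$ points in the range of $\theta$, such that the whole range is within $1/(gS2^S)$ of them. In total there are at most $4g^2S^22^S\leq2^{33S}<\exp(32S)$ pairs of an index and a point. So with positive probability $F_u>g/8$ at all of them. Then $F_u\geq g/8-1\geq1$ on each range, which proves the claim.

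Fix a choice satisfying~\eqref{eq:positive}. Concatenate the blocks $(1,2,\dots,n_i)$ for $i=1,\dots,gS+1$, and let $r_1,\dots,r_R$ be the first $R$ entries. A prefix $r_1,\dots,r_j$ consists of $u\leq gS$ whole blocks, followed by the first $n'\geq0$ entries of the next block. With $s=\lfloor u/g\rfloor$, all of $n_1,\dots,n_u,n'$ are less than $2^s$. Therefore
\[ F_u(\theta)+\sin\big((n'+\tfrac12)\theta\big)\geq0\qquad(0<\theta\leq\pi). \]
Indeed, for $\theta\leq\pi/2^s$ every term is non-negative, and otherwise~\eqref{eq:positive} applies. Divide by $\sin(\theta/2)$ and use $\sin((n+\frac12)\theta)/\sin(\theta/2)=1+2\sum_{k=1}^n\cos k\theta$. This gives
\[ \sum_{i=1}^j\cos(r_i\theta)\geq-\frac{u+1}{2}\geq-gS. \]
By continuity, symmetry and periodicity, this holds for all real $\theta$.

Let $\rho=1-2^{-S}$. For $|z|=1$ we have $|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2$, so $|1-z|\leq\rho^{-1/2}|1-\rho z|$. If $z$ has argument $\theta$, the power series of the logarithm yields
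\[ |P_j(z)|\leq\rho^{-j/2}\exp\Big(-\sum_{k\geq1}\frac{\rho^k}{k}\sum_{i=1}^j\cos(kr_i\theta)\Big)\leq\rho^{-R/2}(1-\rho)^{-gS}\leq2\cdot2^{gS^2}\leq H. \]
The height of a polynomial is at most its maximum modulus on the unit circle, so the required sequence exists.

To compute one, try the at most $2^{gS^2}$ choices of $n_1,\dots,n_{gS}$ in order. For each choice, the products can be expanded and their heights checked in time $2^{O(S)}$.
\end{proof}

\begin{lemma}\label{lem:greedy}
Let $y$ and $\mu\in(0,1)$ be rational, with $\mu^{R}\geq\frac12$. There is an integer polynomial $Q$, of degree less than $4^S$ and height at most $|y|+2^SH/(1-\mu)$, with $|Q(\mu)-y|\leq2^{-R}$. It is computable in time $2^{O(S^4)}$ times a polynomial in the binary sizes of $y$ and $\mu$.
\end{lemma}
\begin{proof}
Let $\delta_j=P_j(\mu)$. Then $\delta_0=1$, and $\delta_j/\delta_{j-1}=1-\mu^{r_j}$ lies in $[1-\mu,\frac12]$. For $j=0,\dots,R$ in turn, let $c_j$ be the integer with $0\leq y-\sum_{i\leq j}c_i\delta_i<\delta_j$. Then $|c_0|\leq|y|+1$, and $0\leq c_j<\delta_{j-1}/\delta_j\leq1/(1-\mu)$ for $j\geq1$. The polynomial $Q=\sum_jc_jP_j$ has degree at most $R^2$ and satisfies the height bound. The error is less than $\delta_R\leq2^{-R}$.
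\end{proof}

\subsection{Checking a table}

Challenges are settled by an undiscounted game that checks one bit of an exponentially long table. This is the usual simulation of a Turing machine by a countdown game~\cite{JSL08}, in the form given in~\cite{JOS20}. We include the proof for the exact statement that we need.

\begin{lemma}\label{lem:table}
Fix a deterministic Turing machine. Suppose that on input $x$ it halts within $U$ steps with output $Y_0Y_1\cdots Y_{h-1}\in\{0,1\}^*$. From $x$ and $U$ one can compute, in time polynomial in $|x|+\log U$, a number $Z_0\in\mathbb{N}$ and a game graph $C$ with the following properties.
\begin{enumerate}[(a)]
\item $C$ has a vertex $\bot$ whose only outgoing edge is a loop of weight $0$. No weight is positive, and every other cycle has negative weight.
\item $Z_0$, the number of vertices and the absolute values of the weights are bounded by a polynomial in $|x|+U$.
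\item Let $0\leq i<h$. If $Y_i=1$, Eve can force the play to reach $\bot$ with total weight exactly $-(Z_0+i)$. If $Y_i=0$, Adam can prevent this.
\end{enumerate}
\end{lemma}
\begin{proof}
With polynomial overhead we may assume the following. The machine has one tape, its head stays on cells $1,2,\dots$, and it starts and halts on cell $1$. Input and output both begin at cell $2$. The halting configuration repeats forever.

Choose $Z=|x|+2+2^f$, polynomial in $|x|+U$, that exceeds the running time by at least $3$. Write the successive configurations on cells $0,\dots,Z-1$, with the state attached to the scanned symbol, and concatenate them into a word $\gamma_0\gamma_1\cdots$. The two end cells always hold plain blanks. So there is a fixed function $\Phi$ with
\[ \gamma_j=\Phi(\gamma_{j-Z-1},\gamma_{j-Z},\gamma_{j-Z+1})\qquad(j>Z). \]
Also, $\gamma_j$ is blank for $|x|+3\leq j\leq Z$, and $Y_i=\gamma_{Z_0+i}$ for $Z_0=Z^2+2$.

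Eve has a vertex for each symbol, and the symbol $1$ is initial. Adam has a vertex for each triple of symbols. The edges are as follows.
\begin{itemize}
\item From $\alpha$, an edge of weight $0$ leads to each triple that $\Phi$ maps to $\alpha$.
\item From $(\alpha_{-1},\alpha_0,\alpha_1)$, an edge of weight $d-Z$ leads to $\alpha_d$, for $d\in\{-1,0,1\}$.
\item For $0\leq j\leq|x|+2$, an \emph{exit} of weight $-j$ leads from $\gamma_j$ to $\bot$.
\item From the blank, an exit of weight $-(|x|+3)$ leads to a chain of $f$ choices for Eve that ends in $\bot$. For $0\leq j<f$, choice $j$ is between weights $0$ and $-2^j$.
\item From each symbol, an edge of weight $0$ leads to a trap with a loop of weight $-1$.
\end{itemize}
Parallel edges are subdivided using edges of weight $0$. Properties (a) and (b) are immediate.

For (c), we show by induction on $j$ that from $\alpha$ Eve can force reaching $\bot$ with total weight $-j$ if $j\geq0$ and $\gamma_j=\alpha$, and that otherwise Adam can prevent it. The case $j<0$ follows from (a). For $0\leq j\leq Z$, some exit succeeds exactly when $\gamma_j=\alpha$, and Adam defeats any triple by taking $d=-1$. For $j>Z$ no exit succeeds. If $\gamma_j=\alpha$, Eve picks the true triple. If not, each triple available to her has a false entry, and Adam picks that entry.
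\end{proof}

\subsection{The reduction}\label{sec:reduction}

Let $p$ be a polynomial with positive integer coefficients. Let $x\mapsto\Gamma(x)$ be a map, computable in time $2^{\poly(n)}$ where $n=|x|$, such that $\Gamma(x)$ is a normal subset sum game with exactly $m=2^{p(n)}$ rounds. We construct, in polynomial time, an interval game with the same winner as $\Gamma(x)$.

\paragraph{Parameters.}
The construction depends on a positive integer $K$, which is chosen last. Call a quantity \emph{moderate} if it is at most $2^{q(n)}K^c$, for a polynomial $q$ and a constant $c$ that depend on neither $x$ nor $K$. Sums and products of moderate quantities are moderate. Any given moderate quantity is less than $2^K$ when $K$ is a suitable polynomial in $n$. Put
\begin{gather*}
\lambda=1-2^{-K},\qquad M=4^K,\qquad J=M/2,\qquad \ell=2K+1,\qquad \mu=\lambda^{2\ell},\\
S=p(n)+2,\qquad D=4^S,\qquad T=(m+1)(D\ell+1),\qquad B=13T^2+2^SH.
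\end{gather*}
Both $T$ and $B$ are moderate. Our choice of $K$ will ensure $B<2^K$. Under this assumption $\lambda^{2T}\geq1-2T2^{-K}\geq\frac12$, and hence $\mu^R\geq\frac12$.

\paragraph{The digits.}
For $1\leq i\leq m+1$ let $\tau_i=(i-1)(D\ell+1)+1$. For $b\in\{0,1\}$ let
\[ \kappa_b=M\sum_{\tau=0}^{T-1}\lambda^{2\tau+1}+\lambda^{2T-2}\big((-1)^bJ-MT\big). \]
This will be the part of the payoff that does not come from the digits. Each power of $\lambda$ in it is within $2T2^{-K}$ of $1$, so
\[ |\kappa_b-(-1)^bJ|\leq3MT\cdot2T2^{-K}=6T^22^K. \]
With $y_{i,b}$ given by~\eqref{eq:y} for $\Gamma(x)$, define
\[ \hat y_{i,b}=\lambda^{-2\tau_i}y_{i,b}\quad(i\leq m),\qquad \hat y_{m+1,b}=\lambda^{-2\tau_{m+1}}(y_{m+1,b}-\kappa_b). \]
These numbers have absolute value at most $2(6T^22^K+1)\leq13T^22^K$. Note that $1-\mu\geq2^{-K}$ and $R=4m-1\geq3m$. Lemma~\ref{lem:greedy} therefore gives integer polynomials $Q_{i,b}$, of degree less than $D$ and height at most $B2^K<2^{2K}$, with
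\begin{equation}\label{eq:approx}
|Q_{i,b}(\mu)-\hat y_{i,b}|\leq2^{-3m}.
\end{equation}

\paragraph{The skeleton.}
We first describe a small multigraph, whose edges we call \emph{moves}. Each move $e$ has a rational label $\omega(e)$. The vertices are $u_\forall$, $u_\exists$, $\bot$, and the triples $(P,b,j)$ with $P\in\{\forall,\exists\}$, $b\in\{0,1\}$ and $0\leq j\leq2K$. The initial vertex is $u_\forall$. It belongs to Adam, and the other vertices belong to Eve. The moves are:
\begin{itemize}
\item from $u_P$ to $(P,b,0)$, for each $b$, with label $0$;
\item for $j<2K$, three moves from $(P,b,j)$ to $(P,b,j+1)$, with labels $\epsilon\,2^j\lambda^{-2j}$ for $\epsilon\in\{-1,0,1\}$;
\item from $(P,b,2K)$, a move \emph{repeat} to $(P,b,0)$ with label $0$, a move \emph{next} to $u_{P'}$ (where $P'\neq P$) with label $0$, and a move \emph{stop} to $\bot$ with label $(-1)^bJ-MT$.
\end{itemize}
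Number the $O(K)$ moves as $\iota(e)=0,1,2,\dots$.

\paragraph{The schedule.}
At each time $\tau\in\{0,\dots,T-1\}$ certain moves are \emph{scheduled}. Fix a round $i$, and let $P$ be $\forall$ if $i$ is odd and $\exists$ if $i$ is even. At time $\tau_i-1$, both moves from $u_P$ are scheduled. At time $\tau_i+h\ell+j$, where $0\leq h<D$ and $0\leq j\leq2K$, one move from $(P,b,j)$ is scheduled for each $b$:
\begin{itemize}
\item For $j<2K$, let $d$ be the coefficient of $z^h$ in $Q_{i,b}$. The scheduled move is the one whose $\epsilon$ is the sign of $d$ times bit $j$ of $|d|$.
\item For $j=2K$, the scheduled move is \emph{repeat} if $h<D-1$. If $h=D-1$, it is \emph{next} for $i\leq m$ and \emph{stop} for $i=m+1$.
\end{itemize}
No other moves are scheduled. Let $Y$ be the bit string with $Y_{\iota(e)T+\tau}=1$ exactly when $e$ is scheduled at time $\tau$.

Consider the machine that, on input $(x,1^K)$, halts with empty output if $B\geq2^K$, and otherwise computes $\Gamma(x)$, the polynomials $Q_{i,b}$ and the string $Y$. The numbers $\mu$ and $\hat y_{i,b}$ have moderate binary size, and $2^{O(S^4)}$ is moderate. So the running time has a moderate bound $U$. Let $C$ and $Z_0$ be given by Lemma~\ref{lem:table} for this machine, input and bound. The reduction itself never runs the machine.

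\paragraph{The game.}
Take the skeleton and a copy of $C$ with all weights multiplied by $M$, and identify their vertices $\bot$. Replace each move $e$ from $v$ to $v'$ by a new vertex $v_e$ of Adam and three edges:
\begin{itemize}
\item an edge from $v$ to $v_e$ of weight $0$, which \emph{announces} $e$;
\item an edge from $v_e$ to $v'$ of weight $M+\omega(e)/\lambda$, which \emph{accepts} $e$;
\item an edge from $v_e$ to the initial vertex of $C$, of weight $M(Z_0+\iota(e)T)$, which \emph{challenges} $e$.
\end{itemize}
The objective is $I=[-J,J]$. The moves announced in a play are given times $0,1,2,\dots$. A move $e$ accepted at time $\tau$ contributes
\begin{equation}\label{eq:contribution}
\lambda^{2\tau+1}M+\lambda^{2\tau}\omega(e)
\end{equation}
to the payoff. Thus the leading digits of the partial sum record the time, and the lower digits record the subset sum game.

\paragraph{Choice of $K$.}
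Let $A$ be a moderate integer that bounds the number of vertices of $C$, the absolute values of its original weights, and $Z_0+(\iota(e)+1)T$ for every move $e$. Let $L=2T+A(A+1)$. We choose $K$ to be a polynomial in $n$ such that
\begin{equation}\label{eq:K}
2(TB+AL^2)<2^K.
\end{equation}
This is possible because the left side is moderate. It implies $B<2^K$, as promised.

Multiplying all weights and $J$ by $(2^K-1)^{4K}$ makes them integers with polynomially many bits, and does not change the winner of any play. The game is therefore computable in polynomial time. We analyse it before this scaling.

\paragraph{Correctness.}
Call a play or partial play \emph{regular} if every move announced in it is scheduled at its time and none is challenged. A regular play makes exactly $T$ moves and then stays at $\bot$. Its choices at $u_\forall$ and $u_\exists$ form a play $b_1,\dots,b_{m+1}$ of the extension of $\Gamma(x)$.

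\begin{lemma}\label{lem:regular}
A regular play has the same winner as the corresponding play of the extension of $\Gamma(x)$.
\end{lemma}
\begin{proof}
Let $d$ be the coefficient of $z^h$ in $Q_{i,b_i}$. By~\eqref{eq:contribution}, the labels of the moves that spell $d$ contribute $\lambda^{2\tau_i}\mu^hd$ in total. The terms $\lambda^{2\tau+1}M$ and the label of \emph{stop} contribute $\kappa_{b_{m+1}}$. So the payoff is
\[ \kappa_{b_{m+1}}+\sum_{i=1}^{m+1}\lambda^{2\tau_i}Q_{i,b_i}(\mu). \]
By~\eqref{eq:approx} this is within $(m+1)2^{-3m}$ of $\sum_iy_{i,b_i}$, and Lemma~\ref{lem:test} applies.
\end{proof}

\begin{lemma}\label{lem:deviate}
If a player extends a regular partial play to one that is not regular, then the opponent can force a win from that point.
\end{lemma}
\begin{proof}
Consider a play whose first $\tau$ moves are scheduled and accepted, and whose next move $e$ is challenged. Then $\tau<T$, and no \emph{stop} has been accepted. Give each edge a \emph{nominal weight}: $0$ for announcing, $1$ for accepting, $Z_0+\iota(e)T$ for challenging $e$, and the original weight for edges of $C$. We claim that the payoff lies in $I$ if and only if the play reaches $\bot$ with nominal total $0$.

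The play enters $C$ after at most $2T$ edges, with nominal total $Z_0+\iota(e)T+\tau\leq A$. From then until $\bot$ is reached, any $A$ consecutive edges contain a cycle, and so lower the total by at least $1$. Let $\nu$ be the nominal total of the first $L$ edges. After these edges, either the play is at $\bot$ or $\nu\leq-1$.

Let $X$ be the discounted sum of the first $L$ edges. Apart from the labels, each weight is $M$ times the nominal weight. The labels that spell a coefficient $d$, or part of it, contribute at most $|d|\leq B2^K$ in absolute value, and there are at most $T$ coefficients. Since $1-\lambda^j\leq L2^{-K}$ for $j<L$, inequality~\eqref{eq:K} gives
\[ |X-M\nu|\leq TB2^K+MAL^22^{-K}=(TB+AL^2)2^K<M/2=J. \]
If the play is at $\bot$, its payoff is $X$, which lies in $I$ exactly when $\nu=0$. Otherwise $\nu\leq-1$ and no later weight is positive. Then the payoff is at most $X<-J$, and the nominal total never returns to $0$. This proves the claim.

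By Lemma~\ref{lem:table}(c), after the challenge Eve can force a win if $e$ is scheduled at time $\tau$, and Adam can force a win if it is not. In a regular play, both moves from $u_\forall$ are scheduled whenever that vertex is reached. So Adam can break regularity only by challenging a scheduled move, after which Eve wins. Eve can break it only by announcing an unscheduled move, after which Adam challenges and wins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
By Lemmas~\ref{lem:regular} and~\ref{lem:deviate}, the winner of $\Gamma(x)$ also wins the interval game. This player keeps the play regular, chooses bits according to a winning strategy for the extension, and punishes any deviation.

Now take any language in $\EXPSPACE$. Padding its inputs to length $2^{\poly(n)}$ gives a language in $\PSPACE$, which reduces in polynomial time to subset sum games. Thus in time $2^{\poly(n)}$ we can compute from $x$ a subset sum game that Eve wins exactly when $x$ is in the language. For a large enough polynomial $p$, appending pairs $(0,0)$ makes this a normal game with $2^{p(n)}$ rounds. Use it as $\Gamma(x)$.
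\end{proof}

\section{Upper bounds}\label{sec:upper}

\subsection{Deciding the winner}
The matching upper bounds come from the unfolding argument of~\cite{HR14}. We repeat it with the dependence on $\lambda$ made explicit.

\begin{theorem}\label{thm:upper}
The winner of a non-singleton interval discount sum game of binary size $n$ can be found in space polynomial in $n$ and $1/(1-\lambda)$. The winner has a winning strategy with memory $2^{\poly(n)/(1-\lambda)}$.
\end{theorem}
\begin{proof}
Let $\delta$ be the least distance between two boundary points of $I$, or $1$ if there are fewer than two. Since $\lambda^{\lceil1/(1-\lambda)\rceil}\leq\frac12$, there is an integer $N\leq\poly(n)/(1-\lambda)$ with $2W\lambda^N/(1-\lambda)<\delta$.

Fix the first $N$ edges of a play. The payoffs of all its continuations lie in a closed interval of length less than $\delta$, which contains at most one boundary point of $I$. The game is non-singleton, so on this interval membership in $I$ is either constant or given by one inequality. What remains is thus a threshold game, and one player wins it with a positional strategy. That player can be found by trying all pairs of positional strategies, since each pair gives a continuation whose payoff is a rational of polynomial size.

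A depth-first search through the partial plays of length at most $N$ now finds the winner. The partial sums have $\poly(n,N)$ bits, which gives the space bound. A winning strategy only needs to store the first $N$ steps, for which $(|V|+1)^{N+1}$ states suffice.
\end{proof}

Together with Theorems~\ref{thm:unary} and~\ref{thm:binary}, this gives our main result.

\begin{corollary}\label{cor:main}
With the discount factor part of the input, deciding the winner of a non-singleton interval discount sum game is $\EXPSPACE$-complete for the binary encoding and $\PSPACE$-complete for the unary encoding. Both statements also hold for a single non-singleton interval.
\end{corollary}

\subsection{Allowing a tolerance}
For rational $\zeta>0$, let $I_\zeta$ be the set of reals at distance at most $\zeta$ from $I$. In the \emph{tolerance problem}, $\zeta$ is a further input, encoded like the other numbers. An algorithm must accept if Eve wins $(G,I,\lambda)$, must reject if Adam wins $(G,I_\zeta,\lambda)$, and may give either answer otherwise. Such a relaxation, solved by rounding, was used for Markov decision processes in~\cite{RRS15}.

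\begin{theorem}\label{thm:gap}
The tolerance problem is in $\PTIME$ for the unary encoding. For the binary encoding it is $\EXP$-complete as a promise problem, and hardness holds for a single non-singleton interval.
\end{theorem}
\begin{proof}
For an input of size $n$, choose $1\leq N\leq\poly(n)/(1-\lambda)$ with $W\lambda^N/(1-\lambda)\leq\zeta/4$. Round each of the first $N$ terms of the payoff down to a multiple of $\zeta/(4N)$, and drop the other terms. The rounded sum is within $\zeta/2$ of the payoff. Consider the $N$-step game in which Eve wins if the rounded sum lies in $I_{\zeta/2}$. If she wins $(G,I,\lambda)$ then she wins this game, and if she wins this game then she wins $(G,I_\zeta,\lambda)$. Backward induction over triples of a vertex, a time and a rounded sum solves it in time polynomial in $n$, $N$, $W$ and $1/\zeta$. This gives both upper bounds.

For hardness, apply Lemma~\ref{lem:table} to an exponential time machine with a one-bit output, and put an initial edge of weight $Z_0$ in front of $C$. Let $A$ bound $Z_0$, the number of vertices and the absolute values of the weights. Put $L=1+A(A+1)$, $\lambda=1-1/(5AL^2)$, $I=[-\frac14,\frac14]$ and $\zeta=\frac14$. As in Lemma~\ref{lem:deviate}, after $L$ edges the play is at $\bot$ or has negative total weight, and discounting has changed the total by at most $\frac15$. So a play that reaches $\bot$ with total weight $0$ has payoff in $I$, and every other play has payoff outside $I_\zeta$. The result follows from Lemma~\ref{lem:table}(c).
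\end{proof}

\section{Memory requirements}\label{sec:memory}

Finally, our reductions show that the strategies of Theorem~\ref{thm:upper} cannot be made much smaller.

\begin{theorem}\label{thm:memory}
In a non-singleton interval discount sum game of size $n$, the winner has a winning strategy with memory $2^{\poly(n)}$ for the unary encoding and $2^{2^{\poly(n)}}$ for the binary encoding. Conversely, for each player and each $n\geq1$, there are games with a single non-singleton interval, won by that player, as follows:
\begin{itemize}
\item a unary encoded game of size $\poly(n)$ in which winning needs memory at least $2^n$;
\item a binary encoded game of size $\poly(n)$ in which winning needs memory at least $2^{2^n}$.
\end{itemize}
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds we define two normal subset sum games with $m=4k$ rounds. In the first $2k$ rounds, one player is offered the pairs $(0,2),(0,4),\dots,(0,2^k)$ and the other is offered only $(0,0)$. This selects a sum $2\alpha$ with $0\leq\alpha<2^k$. In the last $2k$ rounds, Eve selects a sum $2\beta$ in the same way.
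\begin{itemize}
\item In $\Gamma_\exists$, Adam selects $\alpha$ and $t=2^{k+1}-2$. Eve wins by taking $\beta=2^k-1-\alpha$.
\item In $\Gamma_\forall$, Eve selects $\alpha$ and $t=2^{k+1}-1$. Adam wins because $\Delta$ is odd.
\end{itemize}
Apply the construction of Theorem~\ref{thm:unary} with $k=n$, or that of Section~\ref{sec:reduction} with $k=2^n$. In the first case, regard all plays as regular. In the second, Lemma~\ref{lem:deviate} shows that a winning strategy is never the first to break regularity.

Suppose that a winning strategy has fewer than $2^k$ memory states. For each $\alpha$, the opponent can produce a regular partial play that is consistent with the strategy, covers the first $2k$ rounds, and selects $\alpha$. These partial plays all end at the same vertex at the same time. Two of them, for some $\alpha<\alpha'$, also end in the same memory state. They have the same regular continuations, and the strategy responds identically after both.

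In the game built from $\Gamma_\exists$, let Adam continue regularly, in the same way after both, through round $m$. Eve selects the same $\beta$ in both cases, so $\Delta\neq0$ in one of them. In that case Adam wins with the right choice of $b_{m+1}$.

In the game built from $\Gamma_\forall$, let Eve continue regularly and select $\beta=2^k-\alpha'$ after both. Then $\Delta<0$ after $\alpha$ and $\Delta=1$ after $\alpha'$. Adam picks the same $b_{m+1}$ in both cases, so Eve wins one of the two plays.

In either game this contradicts the assumption that the strategy is winning.
\end{proof}

\end{document}
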